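# Hybrid quantum memory for long reversible computations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A machine reads $T$ elements of a compact Lie group $G$, one at a time, and must then produce a classical or quantum output that depends continuously on their product. Its memory is a hybrid with many classical states and quantum blocks of bounded size. We determine its optimal error as $T\to\infty$, whenever the numbers of blocks stay away from the critical orders $T^{D/2}$, $D\in\mathbb Z$. In the limit nothing does better than a mixture of induced machines. These store a point of a homogeneous space $G/H$ classically and a projective representation of $H$ coherently, at a cost of $\frac12\log_2T$ bits per dimension of $G/H$.

For the task of preparing a pure state with small error, we obtain the optimal number of classical states up to a constant factor, for every fixed group and quantum dimension. For example, in preparing the final state of a long free-fermion circuit on $n$ modes, qubits save no classical memory, to leading order in $n$, until there are $2n/3$ of them. We also show that every hybrid memory is the exact space complexity of a sampling problem with classical input and output.

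## 1. Introduction

A finite memory that is partly classical and partly quantum is described by an algebra
$$\mathcal A=\bigoplus_{k=1}^n\mathcal M_{\lambda_k},$$
where $\mathcal M_r$ is the algebra of $r\times r$ matrices. Kuperberg [1] determined when one such memory can replace another for storage in bulk: no $p$-norm of the shape $\lambda$ may decrease. His criterion has since been extended to idempotent channels [2], and the algebras that a noisy channel can transmit are studied in [3]. At the end of [1], Kuperberg asks for an algorithm whose natural space complexity is a hybrid memory.

Computation raises a difficulty that storage does not. No classical memory can store an unknown qubit. But if the qubit is driven by gates that are announced classically, a classical machine can follow its position on the Bloch sphere. With random rounding, $O(T)$ classical states suffice for $T$ gates. So the two kinds of memory can be exchanged, and a hybrid machine might divide its knowledge between them in many ways, changing the division at each step. In this article we find the best division for long reversible computations.

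Let $G$ be a compact Lie group, possibly disconnected. Let $Q$ be a finite set of questions and let $\mathcal O$ be an output register, which may be classical, quantum, or hybrid. A *behavior* is a continuous map $\omega$ from $G\times Q$ to the states of $\mathcal O$. The distance between two behaviors is their maximum trace distance. For example, the acceptance probability of a unitary quantum finite automaton is a behavior on the closed group generated by its gates.

A *machine* with memory $\mathcal B$ reads $g_1,\dots,g_T\in G$, then a question $y$, and tries to output $\omega(g_T\cdots g_1,y)$. It may apply any channel at each step, but it keeps only $\mathcal B$ between steps. Let $e_T(\omega,\mathcal B)$ be the infimum of the worst-case error of such machines.

There is an evident way to divide the work. An *induced model* of *type* $(r,D)$ consists of

- a closed subgroup $H\subseteq G$ with $\dim G/H=D$;
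- a continuous action $\alpha$ of $H$ on $\mathcal M_r$ by $*$-automorphisms;
- a state $\rho$ of $\mathcal M_r$;
- channels $\mathcal D_{g,y}:\mathcal M_r\to\mathcal O$, continuous in $g$, with $\mathcal D_{gh,y}=\mathcal D_{g,y}\circ\alpha_h$ for $h\in H$.

Its behavior is $\mathcal D_{g,y}(\rho)$. In effect it keeps the coset $gH$ in an ideal classical register and applies the rest of $g$ to an $r$-state qudit. This is Mackey's construction of an induced system [4]. If $R$ is a set of types, let $e(\omega,R)$ be the distance from $\omega$ to the convex hull of the behaviors of induced models with types in $R$.

Our main result says that induced models account for everything that a long computation can do. Let $n_r(\mathcal B)$ be the number of blocks of $\mathcal B$ of size at least $r$.

**Theorem 1.1.** *Let $\omega$ be a behavior, let $R$ be a set of types containing $(1,0)$, and let $\mathcal B_T$ be memories whose block sizes are bounded independently of $T$. Let $T\to\infty$ along any sequence.*

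*(a) If $n_r(\mathcal B_T)/T^{D/2}\to\infty$ for every $(r,D)\in R$, then*
$$\limsup e_T(\omega,\mathcal B_T)\le e(\omega,R).$$

*(b) If $n_r(\mathcal B_T)/T^{D/2}\to0$ for every $(r,D)\notin R$, then*
$$\liminf e_T(\omega,\mathcal B_T)\ge e(\omega,R).$$

In particular, take an $r$-state qudit and $\lceil T^\kappa\rceil$ classical states, with $\kappa>0$ and $2\kappa\notin\mathbb Z$. The optimal error converges, and its limit depends on $\kappa$ only through $\lfloor2\kappa\rfloor$. Classical memory is therefore useful in whole units of $\frac12\log_2T$ bits. Part (b) is the substantial half, since it assumes no symmetry of the machines.

The optimization over models has an explicit solution when the output is a pure state. Let $G\subseteq\mathrm U(d)$ be closed and let $\psi\in\mathbb C^d$ be a unit vector. A subspace $L\subseteq\mathbb C^d$ has an orbit $GL$ in a Grassmannian. Define
$$D(r)=\min\{\dim_{\mathbb R}GL:\ \psi\in L,\ \dim_{\mathbb C}L\le r\}.$$

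**Theorem 1.2.** *Let $\omega(g)=|g\psi\rangle\langle g\psi|$ and fix $r$. For every sufficiently small fixed $\epsilon>0$, the least $m$ such that $e_T(\omega,\mathcal M_r\otimes\mathbb C^m)\le\epsilon$ is*
$$\Theta\bigl(T^{D(r)/2}\bigr).$$
*The constants depend on $G$, $\psi$, $r$, and $\epsilon$.*

Thus it is optimal, up to a constant factor, to track a subspace classically and store the vector inside it. The resulting trade-off depends strongly on the group. If $G$ is the diagonal torus and no coordinate of $\psi$ vanishes, then $D(r)=d-r$ for $r\le d$, so every quantum level helps. If $G=\mathrm U(d)$, then $D(r)$ is constant for $r<d$. Free fermions show both regimes.

**Corollary 1.3.** *Let $G$ be the image of $\mathrm{Spin}(2n)$ on the Fock space of $n$ fermionic modes, and let $\psi$ be the vacuum. Then, uniformly for $0\le q\le n$,*
$$D(2^q)=\min\{n^2,\ (n-q)(n+3q)\}+O(n).$$

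The second term is the smaller one exactly when $q>2n/3$. By contrast, $O(\log n)$ qubits suffice if only one output qubit of the circuit is to be measured [5].

Our last result answers Kuperberg's question for every shape. Given $\mathcal A$ as above, let $G=\prod_k\mathrm{SU}(\lambda_k)$. In the problem $\omega_{\mathcal A}$, the machine first reads an index $x\in\{1,\dots,n\}$, and then a stream with product $g=(g^{(1)},\dots,g^{(n)})$. It should output the pair $(x,i)$ with probability $|g^{(x)}_{i1}|^2$. Write $\mathcal A\hookrightarrow\mathcal B$ if there is an embedding of $*$-algebras, not necessarily unital.

**Theorem 1.4.** *If $\mathcal A\hookrightarrow\mathcal B$, then $e_T(\omega_{\mathcal A},\mathcal B)=0$ for all $T$. Otherwise*
$$\lim_{T\to\infty}e_T(\omega_{\mathcal A},\mathcal B)\ge\frac1{\max(2,n)}.$$

Hence Kuperberg's $p$-norm criterion also decides when one memory can replace another in bulk, with arbitrarily small error and for all running times, in computations that have only classical inputs and outputs.

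Our machines are time-dependent versions of one-way automata with quantum and classical states [6]. Trade-off constructions for particular languages appear in [7], and the cost of classical simulation with a strict cutpoint is found in [8]. Other work minimizes quantum memory when classical memory is free [9], or bounds the memory of purely classical simulations [10, 11, 12]. Trade-offs between entanglement and classical communication are proved in [13]. Theorems 1.1 and 1.2 count both resources and give matching bounds for every compact Lie group.

The proof of Theorem 1.1(b) uses monotone metrics [14, 15] to find one step at which the machine loses only $O(1/T)$ of its information. Channels that lose no information are described by Petz [16] and by Koashi and Imoto [17]. We need a quantitative statement with the correct exponent, and it must hold for nearly singular states. Section 3 supplies it.

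## 2. Machines

States are block-diagonal density matrices, and channels are completely positive, trace-preserving maps. A machine of length $T$ consists of an initial state $\rho$ of $\mathcal B$, channels $\Phi_{t,g}:\mathcal B\to\mathcal B$ that are Borel in $g$, and decoders $\mathcal D_y:\mathcal B\to\mathcal O$. Its output is
$$\mathcal D_y\Phi_{T,g_T}\cdots\Phi_{1,g_1}(\rho).$$
Its error is the supremum over inputs of the trace distance from the required output. Fresh randomness is free, but retained randomness counts as memory. If there is an initial index $x$, only $\rho$ may depend on it. If $\mathcal A\hookrightarrow\mathcal B$, then $\mathcal A$ can be encoded in $\mathcal B$ and decoded perfectly [1], so every machine with memory $\mathcal A$ also runs in $\mathcal B$.

Integrals over compact groups use normalized Haar measure. For a matrix or a tuple of matrices, $\|\cdot\|$ is the Hilbert–Schmidt norm. We fix a faithful unitary representation of $G$, which gives its Lie algebra an invariant inner product.

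**Lemma 2.1.** *Let $\zeta$ be the behavior of an induced model of type $(r,D)$, and let $\epsilon>0$. There is a constant $C$ such that $e_T(\zeta,\mathcal M_r\otimes\mathbb C^m)\le\epsilon$ whenever $m\ge CT^{D/2}$.*

*Proof.* We use the standard device of unbiased rounding. For small $\delta$, choose a set $\Gamma\subset G$ of size $O(\delta^{-D})$ that contains $1$ and whose image in $G/H$ is $\delta$-dense.

For every $g\in G$ there is a random $a\in\mathfrak h^\perp$ with
$$\mathbb Ea=0,\qquad\|a\|=O(\delta),\qquad g\exp(a)\in\Gamma H.\tag{1}$$
If $D=0$, take $a=0$. Otherwise $a\mapsto g\exp(a)H$ is a chart on $G/H$, with distortion independent of $g$. The admissible points $a$ therefore meet every ball of radius $c\delta$ near the origin, for some constant $c$. Those of norm at most $3c\delta$ meet every open half-space bounded by a hyperplane through $0$, so their convex hull contains $0$. This proves (1), and the choices can be made Borel in $g$.

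The machine holds a label $\gamma_t\in\Gamma$ and a qudit in a state $\alpha_{h_t}(\rho)$, starting from $\gamma_0=h_0=1$. On reading $g_t$, it applies (1) to write
$$g_t\gamma_{t-1}\exp(a_t)=\gamma_th,\qquad h\in H,$$
and applies $\alpha_h$ to the qudit. Thus $h_t=hh_{t-1}$. With $a'_t=h_{t-1}^{-1}a_th_{t-1}$, we have
$$\gamma_Th_T=g_T\cdots g_1u,\qquad u=\exp(a_1')\cdots\exp(a_T').$$
Each $a_t'$ has mean zero given the past, so $\|\mathbb Eu-I\|=O(T\delta^2)$ by telescoping. Since $u$ is unitary,
$$\mathbb E\|u-I\|^2=2\operatorname{Re}\operatorname{Tr}(I-\mathbb Eu)=O(T\delta^2).$$
Decoding with $\mathcal D_{\gamma_T,y}$ produces $\mathbb E\,\zeta(g_T\cdots g_1u,y)$. By uniform continuity, it suffices to take $\delta$ to be a small multiple of $T^{-1/2}$. ∎

*Proof of Theorem 1.1(a).* Consider a mixture of $k$ models with types $(r_i,D_i)\in R$. For any fixed accuracy and large $T$, Lemma 2.1 implements the $i$th model in at most $n_{r_i}(\mathcal B_T)/k$ blocks of size $r_i$. We can assign disjoint sets of blocks to the models in decreasing order of $r_i$. The initial state then selects a model at random. ∎

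## 3. Loss

In this section we prove Theorem 1.1(b). Let $b$ bound all block sizes.

### 3.1. Scores

We first replace worst-case error by an average score. We may assume that $e(\omega,R)>0$. By the Hahn–Banach theorem, there are a linear functional $\Lambda$ of norm one and a number $v_R$ such that
$$\Lambda(\omega)\ge v_R+e(\omega,R),\qquad\Lambda(\zeta)\le v_R$$
for the behavior $\zeta$ of every model with type in $R$.

Fix $\eta>0$. By the Peter–Weyl theorem there is a continuous probability density $\kappa$ on $G$, whose translates span a finite-dimensional space, such that $\kappa*\omega$ is within $\eta$ of $\omega$. We can write
$$\Lambda(\kappa*\zeta)=\sum_y\int\operatorname{Tr}[w(g,y)\zeta(g,y)]\,dg,\qquad w(g,y)=\sum_if_i(g)w_{i,y}.$$
Here the $w_{i,y}$ are Hermitian, and $f=(f_i)$ is an orthonormal basis of a finite-dimensional, translation-invariant space of real continuous functions. Thus $f(gg')=\pi(g)f(g')$ for an orthogonal representation $\pi$.

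Call $\Lambda(\kappa*\zeta)$ the *score* of $\zeta$. Left convolution of the decoders of an induced model gives another model of the same type. So models with types in $R$ score at most $v_R$.

From now on, give each machine independent Haar-random inputs. Its score is that of its mean output conditioned on the product of the inputs. A machine with error $\epsilon$ scores at least $v_R+e(\omega,R)-\epsilon-\eta$. Since $\eta$ is arbitrary, it suffices to prove that any machines with memories $\mathcal B_T$ satisfy
$$\limsup\ (\text{score})\le v_R.\tag{2}$$

### 3.2. Profiles

Let $F$ be a positive $\mathcal M_b$-valued measure on $G$. Its *profile* is the pair
$$\sigma=\int dF,\qquad\Delta=(\Delta_i)=\int f\,dF.$$
The profile is *normalized* if $\operatorname{Tr}\sigma=1$. Normalized profiles form a compact set. Since $f$ is bounded, each $\Delta_i$ is supported on the support of $\sigma$. The group acts on tuples through $\pi$, and we write $g\Delta$ for this action. It commutes with any linear operation applied to each matrix of the tuple.

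Split the support of $\sigma$ into orthogonal subspaces that are invariant and irreducible under the Hermitian matrices $\sigma,\Delta_i$. The restriction to one such subspace $E$ is a *summand* of the profile. It is the profile of the compression of $F$ to $E$.

For a summand $(\sigma,\Delta)$, consider the compact group of pairs $(h,\alpha)$, with $h\in G$ and $\alpha$ a $*$-automorphism of $\operatorname{End}E$, such that
$$\alpha(\sigma)=\sigma,\qquad\alpha(h\Delta)=\Delta.\tag{3}$$
By Schur's lemma, $h$ determines $\alpha$. We obtain a closed subgroup $H\subseteq G$ with a continuous action $\alpha_h$. The *type* of the summand is $(\dim E,\dim G/H)$.

For a channel $\mathcal D$ into $\mathcal O$, define
$$S_y(\Delta,\mathcal D)=\sum_i\operatorname{Tr}[w_{i,y}\mathcal D(\Delta_i)],\qquad\operatorname{val}(\Delta)=\sum_y\int\max_{\mathcal D}S_y(g\Delta,\mathcal D)\,dg.$$
The function $\operatorname{val}$ is continuous, positively homogeneous, and subadditive. Also
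$$S_y(g\Delta,\mathcal D)=\int\operatorname{Tr}\bigl[w(gg',y)\,\mathcal D(dF(g'))\bigr].\tag{4}$$

**Lemma 3.1.** *If every summand of a normalized profile has type in $R$, then $\operatorname{val}(\Delta)\le v_R$.*

*Proof.* By subadditivity and homogeneity, we may assume that there is one summand. A partition of unity gives channels $\mathcal D_{g,y}$, continuous in $g$, that come arbitrarily close to the maxima defining $\operatorname{val}$. By (3),
$$S_y(g\Delta,\ \mathcal D_{gh,y}\circ\alpha_h^{-1})=S_y(gh\Delta,\ \mathcal D_{gh,y}).$$
The integral over $g$ is therefore unchanged if we use the averaged channels
$$\bar{\mathcal D}_{g,y}=\int_H\mathcal D_{gh,y}\circ\alpha_h^{-1}\,dh.$$
These satisfy $\bar{\mathcal D}_{gh,y}=\bar{\mathcal D}_{g,y}\circ\alpha_h$.

Write $dF(g')=\rho_{g'}\,d\tau(g')$, with states $\rho_{g'}$ and a probability measure $\tau$. By (4) and a change of variable, the total is the $\tau$-average of the scores of the behaviors
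$$(g,y)\mapsto\bar{\mathcal D}_{gg'^{-1},y}(\rho_{g'}).$$
Each comes from an induced model with subgroup $g'^{-1}Hg'$, whose type is that of the summand. ∎

Now consider a machine whose blocks have sizes $\mu_k\le b$. Regard each block as a corner of $\mathcal M_b$, and extend the channels by sending the unused levels to a fixed state. For a Borel set $U\subseteq G$, let
$$F_{t,k}(U)=\mathbb E\bigl[\mathbf 1_U(g_t\cdots g_1)\,\rho_{t,k}\bigr],$$
where $\rho_{t,k}$ is block $k$ of the memory state at time $t$. Let $(\sigma_{t,k},\Delta_{t,k})$ be its profile.

If $t<T$, the product of the remaining inputs is Haar distributed. Given these inputs, the rest of the machine is a channel. Hence (4) gives
$$\text{score}\le\sum_k\operatorname{val}(\Delta_{t,k}).\tag{5}$$
It remains to show that, at a suitable time, the limiting profiles satisfy the hypothesis of Lemma 3.1.

### 3.3. Information

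Let $N=2b^2$. Given a profile and $s\in\{1,\dots,N\}$, let $Y^s$ be the unique tuple supported on the support of $\sigma$ such that
$$\sigma Y^s+sY^s\sigma=\Delta.$$
Define
$$J^s(\sigma,\Delta)=\sum_i\operatorname{Tr}[(Y_i^s)^*\Delta_i]=\|\sigma^{1/2}Y^s\|^2+s\|Y^s\sigma^{1/2}\|^2.$$
Let $J_t=\sum_{s,k}J^s(\sigma_{t,k},\Delta_{t,k})$. Then $J_t\ge0$, and $J_0=|f(1)|^2\sum_s(1+s)^{-1}$ does not depend on the machine.

Fix a step from time $t$ to time $t+1$, and a source block $k$ with profile $(\sigma,\Delta)$. On input $g$, the channel out of this block has Kraus operators $W=W(g)$ with $\sum_WW^*W=I$. We take them Borel in $g$, using square roots of Choi matrices. Each $W$ maps into one block $j=j(W)$, so its rank is at most $\mu_j$. Let $X_j^s$ be the tuple $Y^s$ of block $j$ at time $t+1$. The *loss* of block $k$ is
$$\mathcal L_k=\sum_s\int\sum_W\Bigl(\bigl\|\sigma^{1/2}\bigl(W^*X_j^s-(gY^s)W^*\bigr)\bigr\|^2+s\bigl\|\bigl(X_j^sW-W(gY^s)\bigr)\sigma^{1/2}\bigr\|^2\Bigr)dg.\tag{6}$$

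The next identity is the Lesniewski–Ruskai proof of monotonicity [15] with the remainder retained.

**Lemma 3.2.** $\sum_k\mathcal L_k=J_t-J_{t+1}$.

*Proof.* The profiles evolve by
$$(\sigma_{t+1,j},\Delta_{t+1,j})=\sum_k\int\sum_{W:\,k\to j}\bigl(W\sigma_{t,k}W^*,\ W(g\Delta_{t,k})W^*\bigr)\,dg.$$
Expand the squares in (6) and sum over $k$. The terms quadratic in $Y$ give $J_t$, because $\sum W^*W=I$ and $\pi$ is orthogonal. The terms quadratic in $X$ give $J_{t+1}$, by the formula for $\sigma_{t+1,j}$. The cross terms are
$$-2\operatorname{Re}\sum_i\operatorname{Tr}\bigl[(X^s_{j,i})^*\,W\,\bigl(g(\sigma Y^s+sY^s\sigma)\bigr)_i\,W^*\bigr].$$
They give $-2J_{t+1}$, by the formula for $\Delta_{t+1,j}$. ∎

The key estimate is a lower bound on the loss.

**Lemma 3.3.** *Suppose that a normalized profile $(\sigma_0,\Delta_0)$ has a summand of type $(r,D)$ with $D\ge1$. There are an open neighborhood $\mathcal U$ of this profile and a constant $c>0$ with the following property. In any step of any machine with memory $\mathcal B$ and block sizes at most $b$, a block $k$ whose normalized profile lies in $\mathcal U$ has*
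$$\mathcal L_k\ge c\,m^{-2/D}\operatorname{Tr}\sigma_{t,k},\qquad m=\max(1,n_r(\mathcal B)).$$

The proof occupies the next three subsections. Let $E$ be the space of the given summand, and let $H$ be its subgroup. Since (6) is homogeneous in the source profile $(\sigma,\Delta)$, we take that profile to be normalized.

### 3.4. Filtering

The weights $\sigma^{1/2}$ in (6) may be nearly singular. We remove them by combining the different values of $s$ so that the large and small eigenvalues of $\sigma$ decouple exactly.

Let $r_0$ be the rank of $\sigma_0$. For $\sigma$ near $\sigma_0$, let $\theta_1\ge\dots\ge\theta_b$ be its eigenvalues, and let $\Pi$ be the spectral projection for the first $r_0$ of them. For $0\le l<b^2$, define
$$\phi_l(x)=\frac{x^l}{\prod_{s=1}^N(x+s)}\prod_{u\le r_0<v}\Bigl(x-\frac{\theta_v}{\theta_u}\Bigr)\Bigl(1-x\frac{\theta_v}{\theta_u}\Bigr)=\sum_{s=1}^N\frac{c_{l,s}}{x+s}.$$
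The partial fraction expansion exists because the numerator has degree less than $N$. The coefficients $c_{l,s}$ are continuous in $\sigma$, hence bounded near $\sigma_0$.

In an eigenbasis of $\sigma$, the $(u,v)$ entry of $\sum_sc_{l,s}Y^s$ is
$$\Delta_{uv}\,\theta_v^{-1}\,\phi_l(\theta_u/\theta_v),\tag{7}$$
or zero if either eigenvalue vanishes. By the choice of $\phi_l$, it is zero whenever exactly one of $u,v$ is at most $r_0$. So this tuple commutes with $\Pi$. Set
$$Z^l=\sum_sc_{l,s}\,\Pi Y^s\Pi,\qquad\tilde X_j^l=\sum_sc_{l,s}X_j^s.$$
Collect these over all $l$ into tuples $Z$ and $\tilde X_j$. The group $G$ acts on each $Z^l$ as before. Since $\sigma$ is uniformly invertible on the range of $\Pi$, the tuple $Z$ depends continuously on the profile near $(\sigma_0,\Delta_0)$. Let $Z_0$ be its value there.

For $A\in\mathcal M_b$, define
$$\mathcal E_j(g,A)=\|A^*\tilde X_j-(gZ)A^*\|^2+\|\tilde X_jA-A(gZ)\|^2.$$
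Take linear combinations of the terms inside the norms in (6), and multiply by the bounded matrix $\sigma^{-1/2}\Pi$. For a constant $C$ that is uniform near $(\sigma_0,\Delta_0)$, we obtain
$$\int\sum_W\mathcal E_{j(W)}(g,W\Pi)\,dg\le C\mathcal L_k.\tag{8}$$

We check that the filter has preserved the summand. Let $K=\sigma_0^{-1/2}\Delta_0\sigma_0^{-1/2}$, with inverses taken on the support. Write $K=\sum_xK^{(x)}$, where
$$\sigma_0K^{(x)}\sigma_0^{-1}=xK^{(x)},\qquad(K_i^{(x)})^*=K_i^{(1/x)}.\tag{9}$$
At most $b^2$ values of $x$ occur. By (7),
$$Z_0^l=\sum_xx^{l+1/2}\phi_0(x)K^{(x)},$$
and $\phi_0(x)>0$ for $x>0$ when $\sigma=\sigma_0$. By Vandermonde inversion, each tuple $K^{(x)}$ is a linear combination of the tuples $Z_0^l$. In particular, the unital algebra $\mathcal N$ generated by the matrices in $Z_0$ is a $*$-algebra. It preserves $E$.

In fact $\mathcal N|_E=\operatorname{End}E$. To see this, work on $E$. By (9), the commutator with $\log\sigma_0$ is a derivation of $\mathcal N|_E$. Derivations of finite-dimensional $*$-algebras are inner, so $\log\sigma_0-B$ commutes with $\mathcal N|_E$ for some Hermitian $B\in\mathcal N|_E$. This difference commutes with $B$, hence with $\sigma_0$, and it commutes with $K$. By irreducibility it is a scalar. Thus $\mathcal N|_E$ contains $\sigma_0$ and the matrices in $\Delta_0$, which generate $\operatorname{End}E$.

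Let $\chi$ be the minimal central projection of $\mathcal N$ that acts as the identity on $E$. Restriction identifies $\chi\mathcal N$ with $\operatorname{End}E$.

### 3.5. Rigidity

Traces of words distinguish irreducible tuples of matrices [18]. The following lemma is an infinitesimal version of this fact that tolerates perturbation of the tuple.

**Lemma 3.4.** *There is a $\delta\in(0,1)$ with the following property. Suppose that*
$$\|Z-Z_0\|\le\delta,\qquad\|M\|\le1,\qquad|\operatorname{Tr}\chi M|\ge\frac1{4b^3}.$$

*(i) If $\operatorname{rank}M<r$, then $\|ZM-MZ\|\ge\delta$.*

*(ii) If $a,a'\in\mathfrak h^\perp$ have norm at most $\delta$, then*
$$\|(\exp(a')Z)M-M(\exp(a)Z)\|\ge\delta\|a-a'\|.$$

*Proof.* Suppose that one of the assertions fails along a sequence with $\delta\to0$. Pass to a subsequence on which $M\to M_0$. In either case $M_0$ commutes with $\mathcal N$, and $\operatorname{Tr}\chi M_0\ne0$. The range of $\chi M_0$ is a nonzero module over $\chi\mathcal N\cong\mathcal M_r$. So $M_0$ has rank at least $r$, which proves (i).

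For (ii), we may assume that $(a-a')/\|a-a'\|$ converges to a unit vector $\xi\in\mathfrak h^\perp$. Let $P$ be a noncommutative polynomial. Telescoping each monomial gives
$$P(\exp(a')Z)\,M-M\,P(\exp(a)Z)=o(\|a-a'\|).$$
Take the trace, divide by $\|a-a'\|$, and pass to the limit. This yields
$$\operatorname{Tr}(M_0\dot P)=0,\qquad\dot P=\frac d{dt}P(\exp(t\xi)Z_0)\Big|_{t=0}.\tag{10}$$
Here $\dot P\in\mathcal N$, since $G$ acts by taking linear combinations of the matrices in $Z_0$.

Suppose that $\chi P(Z_0)=0$. Given $A\in\chi\mathcal N$, choose polynomials with $P_1(Z_0)=\chi$ and $P_2(Z_0)=A$. The derivative of $P_1PP_2$ is $\chi\dot PA$, so (10) gives $\operatorname{Tr}(M_0\chi\dot PA)=0$. The functional $\operatorname{Tr}(M_0\,\cdot)$ is a nonzero trace on the matrix algebra $\chi\mathcal N$. Therefore $\chi\dot P=0$.

It follows that $P(Z_0)|_E\mapsto\dot P|_E$ is a well-defined derivation of $\operatorname{End}E$. It exponentiates to algebra automorphisms $\beta_t$ such that, on $E$,
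$$\beta_t(K^{(x)})=\exp(t\xi)K^{(x)}.$$
Since $\pi$ is real, (9) shows that $\beta_t$ commutes with the adjoint and with conjugation by $\sigma_0$. Thus $\beta_t(\sigma_0)$ is proportional to $\sigma_0$, and they are equal because their traces agree. Hence $\beta_t(\Delta_0)=\exp(t\xi)\Delta_0$.

So the pair $(\exp(t\xi),\beta_t^{-1})$ satisfies (3) for all $t$. This puts $\xi$ in $\mathfrak h$, a contradiction. ∎

### 3.6. Packing

*Proof of Lemma 3.3.* Choose $\mathcal U$ so that (8) holds, $\|Z-Z_0\|\le\delta$, and $\|\Pi\chi\|^2\ge\frac12$. The last condition is possible because at $\sigma_0$ the ranges of both projections contain $E$. Put
$$\epsilon=\tfrac12\delta^2(2mb^2)^{-1/D}.$$
Say that $g\in G$ *fits* block $j$ if there is a matrix $A$ with
$$\operatorname{rank}A\le\mu_j,\qquad\|A\|=1,\qquad\|A\chi\|^2\ge\frac1{4b},\qquad\mathcal E_j(g,A)\le\epsilon^2.$$
The set of such $g$ is closed. If $g$ and $g'$ both fit $j$, with matrices $A$ and $A'$, then $M=A'^*A$ satisfies
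$$\|(g'Z)M-M(gZ)\|\le2\epsilon,\tag{11}$$
because both terms are within $\epsilon$ of $A'^*\tilde X_jA$.

Take $g'=g$ and $A'=A$. Since $2\epsilon<\delta$, Lemma 3.4(i) shows that nothing fits a block with $\mu_j<r$. At most $m$ blocks remain.

Fix one of them and fix $g_0\in G$. Consider those $a$ in the $\delta$-ball of $\mathfrak h^\perp$ for which $g_0\exp(a)$ fits the block. If two of them are more than $2\epsilon/\delta$ apart, then (11) and Lemma 3.4(ii) give
$$|\langle A'\chi,A\chi\rangle|=|\operatorname{Tr}\chi M|<\frac1{4b^3}.$$
There cannot be $b^2+1$ points with this pairwise separation. The Gram matrix of their vectors $A\chi$ would be strictly diagonally dominant, although $\dim\mathcal M_b=b^2$.

The points $a$ under consideration are therefore covered by $b^2$ balls of radius $2\epsilon/\delta$. They occupy a fraction at most
$$b^2(2\epsilon/\delta^2)^D=\frac1{2m}$$
of the $\delta$-ball. Averaging over $g_0$ shows that the elements that fit the block have Haar measure at most $1/(2m)$. So at least half of $G$ fits no block.

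Fix such a $g$ and consider the matrices $A=W\Pi$. They satisfy
$$\sum_W\|A\|^2=\operatorname{Tr}\Pi\le b,\qquad\sum_W\|A\chi\|^2=\|\Pi\chi\|^2\ge\tfrac12.$$
Those with $\|A\chi\|^2<\|A\|^2/(4b)$ contribute at most $\frac14$ to the second sum. The others therefore have $\sum\|A\|^2\ge\frac14$. Each of them has $\mathcal E_{j(W)}(g,A)\ge\epsilon^2\|A\|^2$, since $g$ fits no block. By (8), $C\mathcal L_k\ge\epsilon^2/8$, which is the required bound. ∎

*Proof of Theorem 1.1(b).* By Lemma 3.2, each machine has a time $t<T$ at which $\sum_k\mathcal L_k\le J_0/T$. Let $\nu_T$ be the probability measure that gives mass $\operatorname{Tr}\sigma_{t,k}$ to the normalized profile of block $k$ at that time. Pass to a subsequence on which the scores approach their upper limit and $\nu_T$ converges weakly to a measure $\nu$.

Suppose that a normalized profile has a summand of type $(r,D)\notin R$. If $D\ge1$, Lemma 3.3 gives it a neighborhood $\mathcal U$ with
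$$\nu_T(\mathcal U)\le\frac{J_0\max(1,n_r(\mathcal B_T))^{2/D}}{cT}\to0.$$
If $D=0$, then $n_r(\mathcal B_T)=0$ for large $T$. In that case $\nu_T$ vanishes on the open set where $\operatorname{rank}\sigma\ge r$. Either way, the profile lies outside the support of $\nu$.

By Lemma 3.1, $\operatorname{val}\le v_R$ on the support of $\nu$. By (5),
$$\text{score}\le\int\operatorname{val}\,d\nu_T\to\int\operatorname{val}\,d\nu\le v_R.$$
This proves (2). ∎

## 4. Subspaces

### 4.1. State preparation

*Proof of Theorem 1.2.* Let $L$ attain $D(r)$ and let $H$ be its stabilizer. Let $H$ act on $\operatorname{End}L$ by conjugation, start in the state $\psi$, and decode with the isometry $g|_L$. This induced model has behavior exactly $\omega$. Lemma 2.1 gives the upper bound.

For the lower bound, assume that $D(r)\ge1$ and let
$$R=\{(r',D):r'\le r,\ D<D(r)\}.$$
We claim that $e(\omega,R)>0$. Given the claim, Theorem 1.1(b) excludes $m=o(T^{D(r)/2})$ along any subsequence when $\epsilon<e(\omega,R)$, and the theorem follows.

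If the claim fails, there is a sequence of induced models with types in $R$ whose behaviors $\zeta_k$ satisfy
$$\int\langle g\psi|\zeta_k(g)|g\psi\rangle\,dg\to1.$$
Pass to a subsequence on which the type $(r',D)$ is constant, the subgroups $H_k$ converge in the Hausdorff metric, and their Lie algebras converge. The limit $H$ is a closed subgroup. It contains the exponential of the limiting Lie algebra, so $\dim G/H<D(r)$.

The span of $H\psi$ is stabilized by $H$. By the definition of $D(r)$, its dimension exceeds $r$. Choose $h_0,\dots,h_r\in H$ such that the vectors $h_i\psi$ are linearly independent, and choose $h_{k,i}\in H_k$ converging to $h_i$.

By invariance of Haar measure, there are $g_k\in G$ such that the fidelity of $\zeta_k$ tends to $1$ at all of the points $g_kh_{k,0},\dots,g_kh_{k,r}$. The decoder at $g_k$, followed by conjugation by $g_k^{-1}$, therefore sends the states $\alpha_{h_{k,i}}(\rho_k)$ to states converging to $|h_i\psi\rangle\langle h_i\psi|$. By compactness, some channel on $\mathcal M_{r'}$ produces all $r+1$ of these pure states exactly.

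Because the outputs are pure, we can take the inputs to be pure states $\xi_i$. A Stinespring isometry sends $\xi_i$ to $h_i\psi\otimes\eta_i$ for unit vectors $\eta_i$. These images are linearly independent, so $r'\ge r+1$. This is a contradiction. ∎

### 4.2. Fermions

We need a standard estimate: a proper irreducible subalgebra $\mathfrak k\subset\mathfrak{so}(a)$ satisfies
$$\dim\mathfrak k\le a^2/4+O(a).\tag{12}$$
If $\mathfrak k$ is not absolutely irreducible, it lies in a copy of $\mathfrak u(a/2)$. If it is absolutely irreducible but not simple, then $\mathbb C^a$ is a tensor product with factors of dimensions $a',a''\ge2$, and $\dim\mathfrak k\le a'^2+a''^2\le a^2/4+4$.

Finally, suppose that $\mathfrak k$ is simple. Exceptional algebras have bounded dimension. For a classical algebra, Weyl's dimension formula shows that a nontrivial irreducible representation has dimension $\Omega(\dim\mathfrak k)$, unless it is the defining representation or its dual. The defining representation is orthogonal only when $\mathfrak k=\mathfrak{so}(a)$. This proves (12).

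*Proof of Corollary 1.3.* The vacuum line is stabilized by $\mathfrak u(n)$. The Fock space of the first $q$ modes is stabilized by $\mathfrak{so}(2q)\oplus\mathfrak u(n-q)$. Since $\dim G=2n^2-n$, these subspaces give the upper bound.

For the lower bound, let $\mathfrak h\subseteq\mathfrak{so}(2n)$ stabilize a nonzero subspace $L$ of Fock space with $\dim L\le2^q$. We must show that
$$\dim\mathfrak h\le\max\{n^2,\ 2q^2+(n-q)^2\}+O(n).\tag{13}$$

Decompose $\mathbb R^{2n}$ into orthogonal irreducible $\mathfrak h$-modules $E_i$ of dimensions $a_i$. Call $E_i$ *full* if $a_i\ge9$ and $\mathfrak h$ maps onto $\mathfrak{so}(E_i)$. In that case exactly one simple ideal $\mathfrak h_i\cong\mathfrak{so}(a_i)$ acts nontrivially on $E_i$. Call a full summand *isolated* if $\mathfrak h_i$ acts trivially on all other summands.

Under the sum of the isolated ideals, Fock space is a sum of tensor products of spin or half-spin representations. The $i$th factor has dimension at least $2^{(a_i-2)/2}$. Therefore
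$$u:=\sum_{\text{isolated}}\frac{a_i-2}2\le q,\qquad\sum_{\text{isolated}}\dim\mathfrak h_i\le2u^2+O(n).$$

The ideal of any other full summand $E_i$ also acts on a second summand $E_j$. That summand is not isolated, and $a_j\ge a_i$. So $\dim\mathfrak h_i\le a_ia_j/2$. Choose one pair $\{i,j\}$ for each such ideal. Different ideals get different pairs, since only one simple ideal acts on a full summand.

The complement of all these ideals acts faithfully on the summands that are not full. By (12), each of those contributes at most $a_i^2/4+O(a_i)$. The total dimension outside the isolated ideals is thus at most
$$\frac14\Bigl(\sum_{\text{not isolated}}a_i\Bigr)^2+O(n)\le(n-u)^2+O(n).$$
Hence $\dim\mathfrak h\le2u^2+(n-u)^2+O(n)$. The main term is convex in $u\in[0,q]$, which proves (13). ∎

## 5. Shapes

If the memory is fixed, we can recover its exact shape. We use two published results.

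First, a compact topological semigroup $S$ contains an idempotent $e$ such that $eSe$ is a compact topological group [19]. Second, the image of an idempotent, unital, completely positive map on a finite-dimensional $C^*$-algebra $\mathcal B$ is a $C^*$-algebra under a modified product. It has the inherited matrix order and embeds in $\mathcal B$. This is due to Choi and Effros [20]; see also [1, Section 2]. A related use of compact groups, for exact tracking by linear recurrent memories, appears in [21].

For fixed $\mathcal B$, the error $e_T$ is nondecreasing in $T$, because inputs can be padded with the identity. In the next lemma we allow an initial index $x$ from a finite set.

**Lemma 5.1.** *Let $\epsilon=\lim_Te_T(\omega,\mathcal B)$. There are a memory $\mathcal C\hookrightarrow\mathcal B$, a continuous action $\alpha$ of $G$ on $\mathcal C$ by $*$-automorphisms, states $\rho_x$, and decoders $\mathcal D_y$, such that $\mathcal D_y\alpha_g(\rho_x)$ is within $\epsilon$ of $\omega(x,g,y)$ for all $x,g,y$.*

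*Proof.* Take machines of lengths $T\to\infty$ whose errors tend to $\epsilon$. For times $t<t'$, let $S_{t,t'}$ be the closure of the set of pairs
$$(g_{t'}\cdots g_{t+1},\ \Phi_{t',g_{t'}}\cdots\Phi_{t+1,g_{t+1}}).$$
These sets lie in the compact semigroup of pairs of a group element and a channel on $\mathcal B$. Each projects onto $G$, and $S_{t',t''}S_{t,t'}=S_{t,t''}$.

The nonempty compact subsets of this semigroup form a compact space in the Hausdorff metric. Partition that space into finitely many sets of small diameter and apply Ramsey's theorem. For large $T$ we find $t<t'<t''$ whose three sets are close together. Along a subsequence, all three converge to one compact set $S$. Then $SS=S$, and $S$ projects onto $G$.

Feed the machine identities before time $t$ and after time $t'$, and absorb those steps into the initial states and decoders. Passing to a further limit gives $\rho_x$ and $\mathcal D_y$ such that $\mathcal D_y\Phi(\rho_x)$ is within $\epsilon$ of $\omega(x,g,y)$ for every $(g,\Phi)\in S$.

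Let $eSe$ be a compact group as above. It still projects onto $G$. Let $\Psi_g$ be the Haar average of the channels in its fiber over $g$. Then $\Psi_g$ is continuous in $g$, and $\Psi_g\Psi_{g'}=\Psi_{gg'}$. By convexity, $\Psi_g$ satisfies the same error bound.

Let $\mathcal C$ be the image of the idempotent adjoint map $\Psi_1^*$. It embeds in $\mathcal B$ by the Choi–Effros theorem. Each $\Psi_g^*$ restricts to a unital, completely positive map on $\mathcal C$ with a unital, completely positive inverse, so it is a $*$-automorphism. Since $\Psi_g=\Psi_1\Psi_g\Psi_1$, the states and decoders factor through $\mathcal C$. ∎

*Proof of Theorem 1.4.* The memory $\mathcal A$ solves the problem exactly. It prepares the first basis vector of block $x$, applies the gates, and measures. So any $\mathcal B$ in which $\mathcal A$ embeds also solves it exactly.

Conversely, suppose that the limiting error $\epsilon$ is less than $1/\max(2,n)$, and apply Lemma 5.1. Since $G$ is connected, it preserves each block of $\mathcal C$. Since it is simply connected, it acts on each block through a unitary representation. Decompose these representations into irreducible summands $V_1,\dots,V_N$, counted with multiplicity. It suffices to embed $\mathcal A$ in $\bigoplus_j\operatorname{End}V_j$.

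We first show that $N\ge n$. By Schur's lemma, every invariant state of $\mathcal C$ is bounded above by
$$\Omega=\bigoplus_j\frac{I_{V_j}}{\dim V_j},\qquad\operatorname{Tr}\Omega=N.$$
The decoder recovers $x$ from the invariant state $\bar\rho_x=\int\alpha_g(\rho_x)\,dg$ with probability at least $1-\epsilon$. If $\{M_x\}$ is the corresponding measurement, then
$$n-1<n(1-\epsilon)\le\sum_x\operatorname{Tr}M_x\bar\rho_x\le\operatorname{Tr}\Omega=N.$$

Next, if $\lambda_k\ge2$, the factor $\mathrm{SU}(\lambda_k)$ acts nontrivially on some $V_j$. Otherwise the output would be the same on inputs that require $(k,1)$ and $(k,2)$ with certainty, and the error would be at least $\frac12$. Assign $k$ to one such summand.

An irreducible representation of $G$ is a tensor product over its factors, and a nontrivial representation of $\mathrm{SU}(\lambda)$ has dimension at least $\lambda$. So the indices $k$ assigned to $V_j$ satisfy
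$$\dim V_j\ge\prod_k\lambda_k\ge\sum_k\lambda_k.$$
Their blocks therefore fit together in $\operatorname{End}V_j$. Since $N\ge n$, at least as many summands remain unassigned as $\mathcal A$ has blocks of size one. This completes the embedding. ∎

## 6. Discussion

The continuous input alphabet is inessential when $G$ is connected and semisimple. Restrict the inputs to a finite set that contains $1$, is closed under inverses, and generates a dense subgroup. The upper bounds still apply. By the Solovay–Kitaev theorem, in the generality of [22], every element of $G$ is within $T^{-2}$ of a word of length $(\log T)^{O(1)}$. A machine for $T(\log T)^{O(1)}$ letters thus gives a machine for $T$ arbitrary elements, with additional error $o(1)$. Hence Theorem 1.2 holds for such gate sets up to polylogarithmic factors.

Theorem 1.1 does not give the limiting error in a critical window, where a number of blocks is asymptotic to $cT^{D/2}$. In that window the rounding errors of Lemma 2.1 accumulate to a random motion of constant size. It would be interesting to know the least possible diffusion, and how much a few extra quantum levels can reduce it.

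Our lower bounds use compactness, and we have no explicit control of their constants. In particular, Corollary 1.3 concerns $T\to\infty$ for each fixed $n$. We do not know whether the threshold at $2n/3$ is already present for circuits of polynomial length. We also do not know whether it persists when the output is a classical measurement record of all modes. In the long-time limit, Theorem 1.1 reduces the second question to one about induced models.

Finally, a general automaton generates a compact semigroup of channels rather than a group. The corresponding classification of its hybrid simulations remains open.
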